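\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=1.5in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Balancing Twice: A Short Proof of Coverage for \\ Covariate Balancing Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment effect is carried from a randomized trial to a new location, unobserved differences between the two populations leave it only partially identified. Nie, Imbens and Wager bound the effect by a linear program with covariate balance constraints, and their main theorem states that the bounds cover the truth in large samples. We give a short, self-contained proof. Running their balancing step a second time, now starting from the oracle weights, leads to a feasible point whose objective value converges to the true effect. The proof needs no duality, and its only probabilistic tool is the weak law of large numbers. It also avoids a gap in the original argument.
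\end{abstract}

\section{Introduction}

A randomized trial measures the effect of a policy on the population that took part in it. A decision maker elsewhere can reweight the participants to resemble the local population in recorded characteristics such as age, but not in characteristics that nobody recorded. For this situation \citet{niw}, henceforth NIW, let each participant's weight vary by a factor of at most $\Gamma$, require the weights to reproduce the covariate means of the target sample, and report the range of the resulting estimates. Their main result (their Theorem 4) says that this range, enlarged by any fixed $\epsilon>0$, contains the target effect with probability tending to one.

Without the balance requirement this would be immediate: the oracle weights, which account for the unrecorded characteristics, would be feasible and would give a consistent estimate. The difficulty is that the oracle weights balance the covariates only in expectation, whereas the program demands exact balance in the sample.

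Our observation is that the procedure already contains a device for turning balance in expectation into exact balance. Its first step fits the density ratio by exponential tilting, and any proof of the theorem has to know that this fit is consistent. We prove that fact in a few lines, for general starting weights, and use it twice. The first use controls the fitted density ratio. The second balances the oracle weights exactly while changing each of them by $o_p(1)$. A slight shrinkage toward $1$ then restores the bounds on the weights, and the theorem follows.

\subsection{Related Work}

Bounding a weighted mean by optimizing over unknown weights goes back at least to \citet{tan2006} and \citet{aronow}; see also \citet{zsb}. The closest work is the proof in NIW. It cites the consistency of the fitted density ratio, passes to the dual program, and evaluates the Lagrangian at the oracle weights. As written, its last step takes an infimum over multipliers that can equal $-\infty$ almost surely (Appendix \ref{app:gap}). Completing that route requires a further argument to bound the multipliers. Of these ingredients we keep only the consistency of the fit, which we prove.

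Other analyses of such programs also involve a dual problem. \citet{dorn} obtain valid bounds for a related program in observational studies with continuous outcomes. They point out that the population worst-case weights are almost feasible, and they reduce their program to quantile regression; \citet{tan2022} develops this duality further. \citet{lam} prove consistency of the optimal value for general sample programs over likelihood ratios with moment constraints. They use strong duality for both the population and the sample program, an interior point condition, and uniform laws of large numbers, and in verifying sample duality they too construct exactly feasible points. These papers characterize the limiting bounds, which is more than coverage requires. Our argument involves no dual problem and no population linear program, and it treats both endpoints at once.

The tools we use are classical. Exponential tilting of given base weights is the raking method of \citet{deville} and the entropy balancing of \citet{hainmueller}. Proposition \ref{prop:tilt} is a version of the known large-sample behavior of these methods \citep[see also][]{zhaopercival}, proved by the usual argument for minimizers of convex functions \citep{hjort}. Restoring feasibility by moving toward a strictly feasible point is a standard device \citep{robinson}, and the feasibility of the constant vector $1$ is Remark 2 of NIW. What we add is the application of the tilt to the oracle weights as a proof of coverage, which we have not seen elsewhere.

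\section{Transporting a Trial to a Second Location}
\subsection{Model and Assumptions}

We work in the model of NIW. A unit has observed covariates $X$, unobserved covariates $U$ and potential outcomes $Y(0),Y(1)$. Their law is $P_0$ in the trial location and $P_1$ in the target location. The trial consists of $n_0$ i.i.d.\ units, for which we see $X_i$, a treatment $W_i\in\{0,1\}$, and $Y_i=Y_i(W_i)$. From the target we see the covariates $X$ of $n_1$ i.i.d.\ units. The estimand is $\tau=\E_1[Y(1)-Y(0)]$.

We spell out the standing conventions, all of which the original proof also uses. The laws $P_0,P_1$ stay fixed as the samples grow. The treatment is randomized, that is, independent of $(X,U,Y(0),Y(1))$ with $0<P_0(W=1)<1$. Finally, $\E_1|Y(w)|<\infty$ for $w=0,1$.

\begin{assu}\label{a:ind}
The conditional law of $(Y(0),Y(1))$ given $(X,U)$ is the same under $P_0$ and $P_1$.
\end{assu}

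\begin{assu}\label{a:ac}
The law of $(X,U)$ under $P_1$ has a density $r^*(x,u)$ with respect to its law under $P_0$. We write $r(x)$ for the corresponding density ratio of $X$.
\end{assu}

Conditioning on $(X,U)$ and changing measure gives
\begin{equation}\label{eq:id}
\E_0[r^*\,Y(w)]=\E_1[Y(w)],
\end{equation}
and likewise with $|Y(w)|$ in place of $Y(w)$. The joint ratio factors as $r^*(x,u)=r(x)z^*(x,u)$, where $z^*$ is the density ratio of $U$ given $X=x$. We call the values of $z^*$ the oracle weights.

\begin{assu}\label{a:sens}
For some $\Gamma^*\ge1$, we have $1/\Gamma^*\le z^*\le\Gamma^*$.
\end{assu}

\begin{assu}\label{a:log}
For a known bounded function $\phi$ with values in $\R^p$, which includes an intercept, and some $\beta\in\R^p$, we have $r(x)=e^{\beta^\top\phi(x)}$.
\end{assu}

We write $|\cdot|$ for the Euclidean norm and fix $K$ with $|\phi|\le K$. A subscript $i$ denotes evaluation at trial unit $i$, as in $\phi_i=\phi(X_i)$ and $z_i^*=z^*(X_i,U_i)$.

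\section{Bounds via a balanced linear program}

Let $A_w[f]$ denote the average of $f_i$ over the trial units with $W_i=w$, and let $\bar\phi$ be the average of $\phi(X)$ over the target sample. The procedure of NIW first fits the density ratio within each arm:
\begin{equation}\label{eq:fit}
\hat\beta^{(w)}\in\operatorname*{argmin}_{b\in\R^p}\Big\{A_w\big[e^{b^\top\phi}\big]-b^\top\bar\phi\Big\},
\qquad \hat r_i=\exp\big(\phi_i^\top\hat\beta^{(W_i)}\big).
\end{equation}
The bounds $\hat\tau^-$ and $\hat\tau^+$ are then the minimum and maximum of
\begin{equation}\label{eq:obj}
T(z)=A_1[z\hat rY]-A_0[z\hat rY]
\end{equation}
over all $z\in\R^{n_0}$ such that
\begin{align}
\Gamma^{-1}\le z_i\le\Gamma &\qquad\text{for } 1\le i\le n_0,\label{eq:box}\\
A_w[z\hat r\phi]=\bar\phi &\qquad\text{for } w=0,1.\label{eq:bal}
\end{align}
If an arm is empty or \eqref{eq:fit} has no solution, we count the interval as failing to cover.

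A linear relation among the coordinates of $\phi$ that holds $P_0$-almost surely also holds $P_1$-almost surely, by Assumption \ref{a:ac}, and so it holds almost surely in both samples. Deleting redundant coordinates therefore changes neither the $\hat r_i$ nor the feasible set. From now on we take the coordinates of $\phi$ to be linearly independent in $L^2(P_0)$.

\section{Coverage via a second balancing step}

The one fact we need is that weights which balance $\phi$ in expectation can be made to balance it exactly by a vanishing tilt.

\begin{prop}\label{prop:tilt}
Let $q=q(X,U)$ be positive and bounded, with $\E_0[q\phi]=\E_1[\phi]$, and fix $w\in\{0,1\}$. With probability tending to one as $n_0,n_1\to\infty$, the function
\[
F(h)=A_w\big[q\,e^{h^\top\phi}\big]-h^\top\bar\phi
\]
has a unique minimizer $h_q$, and $A_w[q\,e^{h_q^\top\phi}\phi]=\bar\phi$. Moreover, $h_q\to_p0$.
\end{prop}

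The choice $q=r$ is the fit \eqref{eq:fit}. The choice $q=r^*$ is the same fit with $\log z^*$ as an offset. The analyst cannot compute the second fit, but the proof needs only its existence. Together the two fits produce a feasible point close to $z^*$, and hence the main theorem of NIW.

\begin{theo}[{\citealp[Theorem 4]{niw}}]\label{thm:main}
Suppose that Assumptions \ref{a:ind}--\ref{a:log} hold and that $\Gamma\ge\Gamma^*$. Then for every $\epsilon>0$,
\[
\mathbb{P}\big[\hat\tau^--\epsilon<\tau<\hat\tau^++\epsilon\big]\to1
\qquad\text{as } n_0,n_1\to\infty.
\]
\end{theo}

The original statement also asks that $n_0/n_1$ converge to a positive constant, which we do not need. The boundary case $\Gamma=\Gamma^*$ is included, and the outcomes may be discrete or have infinite variance.

\begin{rema}\label{rem:rate}
The construction also gives a rate. If $\E_1[Y(w)^2]<\infty$ for $w=0,1$, then the distance from $\tau$ to $[\hat\tau^-,\hat\tau^+]$ is $O_p(n^{-1/2})$, where $n=\min(n_0,n_1)$. See the end of Appendix \ref{app:main}.
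\end{rema}

\section{Coverage under model misspecification}

The same proof applies when $r$ is not log-linear, provided that we measure the oracle weights against the limit of the fitted model.

\begin{theo}\label{thm:mis}
Suppose that Assumptions \ref{a:ind} and \ref{a:ac} hold, that $\phi$ is bounded and includes an intercept, and that $r_\phi=e^{\beta^\top\phi}$ satisfies $\E_0[r_\phi\phi]=\E_1[\phi]$ for some $\beta$. If $\Lambda^{-1}\le r^*/r_\phi\le\Lambda$, then the conclusion of Theorem \ref{thm:main} holds for the bounds computed with $\Lambda$ in place of $\Gamma$.
\end{theo}

To compare this with Theorem 6 of NIW, put $\rho=r/r_\phi$, so that $r^*/r_\phi=\rho z^*$. Under Assumption \ref{a:sens} and the two-sided bound $M^{-1}\le\rho\le M$, we may take $\Lambda=\Gamma^*M$. NIW assume instead that
\begin{equation}\label{eq:niwmis}
(\Gamma^*\rho)^{-1}\le z^*\le\Gamma^*\rho,\qquad \rho\le M.
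\end{equation}
This gives $1/\Gamma^*\le\rho z^*\le\Gamma^*M^2$, where $M\ge1$ because $\E_0[r]=\E_0[r_\phi]=1$. Theorem \ref{thm:mis} thus applies with $\Lambda=\Gamma^*M^2$. Their Theorem 6 allows $\Lambda=\Gamma^*M$, but Appendix \ref{app:ex} shows that the square is needed under \eqref{eq:niwmis}. This does not affect their main theorem.

\appendix

\section{Proof of Proposition \ref{prop:tilt}}

\begin{proof}
By randomization and the law of large numbers, $D=A_w[q\phi]-\bar\phi\to_p0$, and $S=A_w[q\phi\phi^\top]$ converges in probability to the positive definite matrix $\E_0[q\phi\phi^\top]$. So for some constant $c>0$ we have $S\succeq3cI$ with probability tending to one. On this event $F$ is strictly convex, and the inequality $e^x\ge1+x+x^2/3$ for $|x|\le1$ gives
\begin{equation}\label{eq:quad}
F(h)-F(0)\ \ge\ h^\top D+\tfrac13h^\top Sh\ \ge\ |h|\,\big(c|h|-|D|\big)
\qquad\text{for } |h|\le1/K.
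\end{equation}
Fix any $s\in(0,1/K]$. With probability tending to one $|D|<cs$, so that $F>F(0)$ on the sphere $|h|=s$. Then $F$ has a local minimum inside the sphere, which by strict convexity is its unique global minimizer $h_q$. The equation $\nabla F(h_q)=0$ is the stated balance, and $h_q\to_p0$ because $s$ was arbitrary.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We construct, with probability tending to one, a feasible $z$ such that $T(z)\to_p\tau$. This suffices because $\hat\tau^-\le T(z)\le\hat\tau^+$. No constraint links the two arms, so we fix $w$ and let $i$ range over arm $w$.

\emph{Balance.} Both $r$ and $r^*$ are bounded above and away from zero, and $\E_0[r\phi]=\E_0[r^*\phi]=\E_1[\phi]$. Hence Proposition \ref{prop:tilt} applies to both. For $q=r$, the function $F(h)$ is, up to an additive constant, the objective of \eqref{eq:fit} at $b=\beta+h$. Thus $\hat r_i=r_ie^{h_r^\top\phi_i}$, and the constant vector $1$ satisfies \eqref{eq:bal}. For $q=r^*$, the proposition says that
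\[
\tilde z_i=\frac{r_i^*\,e^{h_{r^*}^\top\phi_i}}{\hat r_i}=z_i^*\,e^{(h_{r^*}-h_r)^\top\phi_i}
\]
satisfies \eqref{eq:bal} too. Since both tilts vanish,
\[
\delta:=\max_i|\tilde z_i-z_i^*|\le\Gamma\big(e^{K|h_{r^*}-h_r|}-1\big)\to_p0.
\]

\emph{Bounds on the weights.} If $\Gamma=1$, take $z=z^*=1$. Otherwise put $t=\delta/(1-\Gamma^{-1})$, which is at most $1$ with probability tending to one, and set
\[
z_i=(1-t)\tilde z_i+t.
\]
As a mixture of two solutions of \eqref{eq:bal}, $z$ is a solution. It satisfies \eqref{eq:box} because
\[
\Gamma^{-1}=(1-t)\Gamma^{-1}+t-\delta\ \le\ z_i\ \le\ (1-t)\Gamma+t+\delta=\Gamma-(\Gamma-1)\delta.
\]
Also, $|z_i-z_i^*|\le\delta+t(\Gamma-1)=(1+\Gamma)\delta$.

\emph{Value.} Uniformly in $i$, we have $z_i-z_i^*\to_p0$ and $\hat r_i-r_i\to_p0$. As $z^*$ and $r$ are bounded, $\Delta:=\max_i|z_i\hat r_i-r_i^*|\to_p0$. Moreover $\E_0|Y(w)|<\infty$, by \eqref{eq:id} and the lower bound on $r^*$. The law of large numbers and \eqref{eq:id} now give
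\begin{equation}\label{eq:val}
\big|A_w[z\hat rY]-A_w[r^*Y]\big|\le\Delta\,A_w\big[|Y|\big]\to_p0,
\qquad A_w[r^*Y]\to_p\E_1[Y(w)].
\end{equation}
Subtracting the two arms yields $T(z)\to_p\tau$.
\end{proof}

For Remark \ref{rem:rate}, take $h=h_q$ in \eqref{eq:quad} to get $|h_q|\le|D|/c$, which is $O_p(n^{-1/2})$ by Chebyshev's inequality. Hence $\delta$ and $\Delta$ are $O_p(n^{-1/2})$. With finite second moments, Chebyshev's inequality gives the same rate for the second limit in \eqref{eq:val}. Therefore $T(z)-\tau=O_p(n^{-1/2})$.

\section{An example to show why the oracle weights must be corrected}\label{app:gap}

The proof in NIW bounds the maximum of $A_1[z\hat rY]$ from below by
\[
\inf_{\lambda\in\R^p}\Big\{A_1[z^*\hat rY]-\lambda^\top\big(A_1[z^*\hat r\phi]-\bar\phi\big)\Big\}.
\]
It then concludes that this infimum tends to $\E_1[Y(1)]$, on the ground that the imbalance in parentheses tends to zero. But the infimum is $-\infty$ unless the imbalance is exactly zero.

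For instance, let $X$ be constant and $\phi=1$. Let $U$ be uniform on $[0,1]$ under $P_0$ and have density $u+1/2$ under $P_1$, and let $Y(w)=wU$. All the assumptions hold with $\Gamma^*=2$, and $\hat r_i=1$. The imbalance is $A_1[U]-1/2$, which is almost surely nonzero whenever the arm is nonempty.

\section{Proof of Theorem \ref{thm:mis}}

\begin{proof}
Besides \eqref{eq:id} and $\E_0[r^*\phi]=\E_1[\phi]$, Appendix \ref{app:main} uses only three facts: $r=e^{\beta^\top\phi}$ with $\phi$ bounded, $\E_0[r\phi]=\E_1[\phi]$, and $z^*=r^*/r\in[\Gamma^{-1},\Gamma]$. By hypothesis these hold with $(r_\phi,\,r^*/r_\phi,\,\Lambda)$ in place of $(r,z^*,\Gamma)$.
\end{proof}

\section{An example to show that the factor \texorpdfstring{$M^2$}{M squared} is needed}\label{app:ex}

Let $X$ and $U$ be binary and $\phi=1$, so that $r_\phi=1$ and $\hat r_i=1$. Under $P_0$, let $X$ and $U$ be independent with means $1/3$ and $1/5$. Under $P_1$, let
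\[
P_1(X=1)=\tfrac23,\qquad P_1(U=1\mid X=0)=\tfrac15,\qquad P_1(U=1\mid X=1)=\tfrac45.
\]
At $X=0$ we have $\rho=1/2$ and $z^*=1$. At $X=1$ we have $\rho=2$ and $z^*\in\{1/4,4\}$. So \eqref{eq:niwmis} holds with $\Gamma^*=M=2$.

Take $Y(1)=XU$ and $Y(0)=0$. Then $\tau=8/15$, whereas the program with parameter $\Lambda$ has $\hat\tau^+\le\Lambda A_1[XU]\to_p\Lambda/15$. Coverage therefore fails for every $\Lambda<8=\Gamma^*M^2$, and in particular for $\Lambda=\Gamma^*M=4$.

\end{document}
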